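# The Cost of a Jump Start: A $T^{2/3}$ Regret Lower Bound for Value-Based Reinforcement Learning with a Guide-Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Jump-Start Reinforcement Learning (JSRL) explores by letting a guide-policy play the opening of each episode. If the guide covers the states of an optimal policy, JSRL returns a policy with suboptimality of order $T^{-1/2}$ after $T$ episodes. This guarantee does not charge for the reward lost while following the guide. We show that a value-based learner cannot avoid this loss in the worst case. The learner knows the guide and has a finite value class that is Bellman complete and contains the $Q$-function of every deterministic policy that acts on one of its members at each step. With all problem parameters polynomial in the horizon $H$, every algorithm suffers regret $\Omega(T^{2/3})$ for $T$ up to $2^{\Omega(H/\log H)}$. Running JSRL and then committing matches our bound in $T$, the coverage coefficient, the number of actions and the log-size of the class, up to a factor polynomial in $H$. In contrast, a finite class containing the true model allows regret $\tilde O(\sqrt T)$.

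## 1 Introduction

A prior policy can help reinforcement learning (RL) even when it earns little reward, because it can bring the agent to states worth learning from. JSRL (Uchendu et al., 2023) builds on this idea: a guide-policy starts the episode and the learned policy finishes it. The only requirement on the guide is that it covers the states of an optimal policy.

In practice the guide is meant to fade out, leaving the agent to improve alone. The algorithm behind JSRL's $T^{-1/2}$ guarantee, however, rolls in with the guide in nearly all of its $T$ episodes. When the guide is poor, each of these episodes loses a constant amount of reward. This raises the question we study: *can a better algorithm stop following the guide early and keep the same rate?*

There is good reason to expect so. The guide seems to be needed only to find out how to reach the important states. Small differences in reward could be measured afterwards, in cheap episodes. We prove that this plan works when the learner has a finite class containing the true model. It uses the guide for $\tilde O(\sqrt T)$ episodes and has regret $\tilde O(\sqrt T)$.

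Our main result is that no such plan works with a value class. We construct problems with a known covering guide and a Bellman complete class that realizes the values of the policies derived from it. To find an $\varepsilon$-optimal policy, every learner must follow the guide in $\Omega(1/\varepsilon^2)$ episodes, unless it plays $2^{\Omega(H/\log H)}$ episodes in total. Within this range of $T$, the optimal regret exponent is $2/3$, and JSRL followed by commitment attains it.

## 2 Related Work

**Rolling in with a covering policy.** The analyzed form of JSRL is Policy Search by Dynamic Programming (Bagnell et al., 2003), which builds on Kakade & Langford (2002). These analyses bound the suboptimality of the output policy. Xie et al. (2021) give lower bounds for fine-tuning a reference policy in tabular MDPs, where $\sqrt T$ regret is possible without a guide. Song et al. (2023) obtain $\sqrt T$ regret from free offline data under an additional bilinear rank condition. Under Bellman completeness, Xie et al. (2023) obtain $\sqrt T$ regret whenever some distribution covers *all* policies. We show that this rate is lost when only an optimal policy is covered, even if the learner is given the covering policy.

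**Lower bounds under coverage.** Exponential lower bounds are known for offline RL (Foster et al., 2022; Jia et al., 2024; Liu et al., 2026) and for policy learning with resets (Krishnamurthy et al., 2025; Li, 2026). Our problems are learnable with polynomially many episodes, and our bound concerns the reward lost while learning them. We borrow several devices from this line of work. Random decoders over a large observation space appear throughout it. Masking a good latent state within a mixture is used by Krishnamurthy et al. (2025), and $\sqrt H$ locks of length $\sqrt H$ are used by Li (2026). Liu et al. (2026) exploit latent states that a Bellman complete class does not distinguish.

**Costly information.** The exponent $2/3$ is familiar from partial monitoring (Cesa-Bianchi et al., 2006) and sparse linear bandits (Hao et al., 2020). Hao et al. (2021) prove a $T^{2/3}$ upper bound for sparse linear MDPs with a given exploratory policy. The sparse results use an eigenvalue condition and very large action sets, so they do not exclude regret $\mathrm{poly}(A)\sqrt T$ with $A$ actions. Our bound holds with two actions and density-ratio coverage. Sun et al. (2019) separate model-based from model-free learning in a different setting, without a guide.

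## 3 Preliminaries

We consider finite episodic MDPs with horizon $H$, a fixed initial state and actions $\mathcal A=\{0,\dots,A-1\}$. States include the step index. Rewards are nonnegative and sum to at most $1$ along any trajectory. We write $d_h^\pi$ for the law of the state, or of the state-action pair, at step $h$ under $\pi$. The learner knows a Markov guide-policy $\pi^g$, and we set $\mu_h=d_h^{\pi^g}$.

The suboptimality of $\pi$ is $V^\star-V^\pi$. The regret of a learner over $T$ episodes is $TV^\star$ minus its expected total reward. Learners may be randomized and may use their entire history. An episode is *guided* if its first action is the guide's. The Bellman operator is
$$(\mathcal T_hf)(s,a)=\mathbb E\big[r_h+\max_{a'}f(s_{h+1},a')\mid s_h=s,\ a_h=a\big].$$

## 4 The Cost of a Jump Start

### 4.1 Hiding the Optimal Policy Inside the Guide

The agent carries $K$ tokens. One unknown token $k$ earns a small bonus if it survives the episode. At each of $B$ tests, some tokens are *armed*, and an armed token is lost unless the action matches its random cue. About half of the tests are *storms*, which arm every token. A learner that does not know $k$ therefore loses almost all tokens. The guide gives up a constant reward and re-enters the task later with many tokens intact.

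This alone would violate coverage. The optimal policy would keep token $k$ and lose nearly all the others, and a guide that visited such states would expose $k$.

We therefore let the optimal policy raise a hidden *shield* that prevents storms, so that it keeps most tokens, as the guide does. Token $k$ is armed with probability $1/2$ with or without the shield, so the value class does not need to represent the shield. An uninformed learner raises the shield by luck with probability $1/B$. At exactly this probability, all tokens look alike.

### 4.2 Construction

Fix a power of two $B\ge128$, a bonus $\Delta\in(0,1/4]$, and
$$A\ge2,\qquad C\ge2B(B+1),\qquad K\ge A^24^B,\qquad T\le\frac{(16/15)^B}{20(B+1)}.\tag{1}$$
There are two versions. The *hidden-key* version has $L=\log_2B$, and the *visible-key* version has $L=B$. Set
$$H=B(L+1)+2,\quad \alpha=\frac{2B(B+1)}C,\quad q=\frac1{B+1},\quad p_i=\Big(1-\frac q2\Big)^{i-1},\quad N=50(TH)^2 .$$
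An instance is specified by $k\in[K]$ and a bijection $\psi:\{0,1\}^2\times[N]\to[4N]$. The learner knows everything except $(k,\psi)$. We write $\bar a=a\bmod2$.

**The track.** Block $i\in[B]$ begins at step $h_i=2+(i-1)(L+1)$ and consists of $L$ key steps followed by one test step. The final step is $h_{B+1}=H$. Every track state contains a token vector $x\in\{0,1\}^K$ and a fresh, independent cue vector $z$. The cue vector is uniform on $\{0,1\}^K$, except at the final step, where it is uniform on $\mathcal A^K$.

**Key steps.** Each block starts with shield bit $b=1$. A key state is $(x,z,u)$, with label $u=\psi(b,v,\ell)$ for a fresh fair bit $v$ and a fresh uniform $\ell\in[N]$. The shield is updated as follows.

- Hidden key: $b$ is kept if $\bar a=v$, and is otherwise set to $0$.
- Visible key: $b$ is kept if $\bar a=z_k$, and is otherwise redrawn from $\mathrm{Ber}(1/B)$.

Since $u$ determines $(b,v)$, the process is Markov in the observed state.

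**Test steps.** A test state is $(x,y,z)$, where $y\in\{0,1\}^K$ marks the armed tokens. First $y_k$ is drawn from $\mathrm{Ber}(1/2)$. If $y_k=1$ and $b=0$ after the last key step, there is a storm and $y=\mathbf 1$. Otherwise the remaining coordinates of $y$ are independent $\mathrm{Ber}(q)$.

**Tokens and final reward.** For $j\in[K]$ define
$$g_j(s,a)=\begin{cases}x_j&\text{at a key step},\\ x_j\,(1-y_j\mathbb 1\{\bar a\ne z_j\})&\text{at a test step},\\ x_j\,\mathbb 1\{a=z_j\}&\text{at the final step}.\end{cases}$$
Before the final step, the next token vector is $x'_j=g_j(s,a)$. The final step pays $Y/2$, where $Y\sim\mathrm{Ber}(1/2+\Delta g_k(s,a))$. The episode *succeeds* if $g_k(s,a)=1$ at this step.

**The first step.** Any action $a\ne0$ pays $1/2$ and enters block $1$ with $x=\mathbf 1$. Action $0$ pays nothing, and with probability $1-\alpha$ it leads to an absorbing dead state. Otherwise it draws $i$ uniformly from $[B+1]$. The agent then passes through waiting states labeled $i$ and enters the track at step $h_i$ with $x\sim\mathrm{Ber}(p_i)^{\otimes K}$. All other rewards are zero.

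**The guide** always plays $0$.

### 4.3 Theoretical Analysis

Our first assumption is Assumption 4.2 of Uchendu et al. (2023) with the identity feature map, which is its most demanding form of coverage.

**Assumption 4.1 (Coverage).** Some optimal policy $\pi^\star$ satisfies $d_h^{\pi^\star}(s)\le C\mu_h(s)$ for all $h$ and $s$.

**Assumption 4.2 (Value class).** The learner has a finite class $\mathcal F$ of $[0,1]$-valued functions $f=(f_1,\dots,f_H)$. With $\mathcal F_h=\{f_h:f\in\mathcal F\}$ and $\mathcal F_{H+1}=\{0\}$:

(a) $Q^\pi\in\mathcal F$ for every policy of the form $\pi_h(s)=\sigma_h(f_h(s,\cdot))$, where $f_h\in\mathcal F_h$ and $\sigma_h:\mathbb R^A\to\mathcal A$ are arbitrary;

(b) $\mathcal T_hf\in\mathcal F_h$ for every $f\in\mathcal F_{h+1}$.

Part (a) makes regression on returns well specified, and part (b) does the same for $Q$-learning.

**Theorem 4.3 (Lower bound).** *There are a constant $c>0$ and infinitely many $H$ with the following property. Let $A\ge2$, $C\ge H^2$, $K\ge A^24^H$ and $T\le2^{cH/\log H}$. Among problems that satisfy Assumptions 4.1 and 4.2 with $|\mathcal F|\le K^2$:*

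1. *Every learner has worst-case regret at least $c\min\{T,\ (CA\log K/H^2)^{1/3}\,T^{2/3}\}$.*
2. *Every learner that plays fewer than $T$ episodes, at most $m$ of them guided, outputs a policy whose worst-case expected suboptimality is at least $c\min\{1,\sqrt{CA\log K/(H^2m)}\}$.*

*For $T\le2^{c\sqrt H}$, the same holds (for another infinite set of $H$) even if the covered optimal policy must belong to a known list of $K$ policies.*

Take $A=2$, $C=H^2$, $K=4^{H+1}$ and the largest permitted $T$. Part 1 then rules out every regret bound of the form $\mathrm{poly}(H,C,A,\log|\mathcal F|)\,T^\theta$ with $\theta<2/3$. In part 2, the bound does not improve with the number of unguided episodes.

A routine sharpening of the JSRL analysis shows that both parts are tight up to a factor polynomial in $H$.

**Proposition 4.4 (JSRL).** *Under Assumptions 4.1 and 4.2(a), JSRL with uniform exploration and least squares has expected suboptimality $O\big(\sqrt{H^3CA\log(2|\mathcal F|)/m}\big)$ after $m\ge H$ episodes. Committing to its output gives regret $O\big(H\,(CA\log(2|\mathcal F|))^{1/3}\,T^{2/3}\big)$.*

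The lower bound is not a consequence of the guide's cost alone, because a model class removes it.

**Theorem 4.5 (Model class).** *Suppose that Assumption 4.1 holds with known $C$, and that the true MDP lies in a known finite class $\mathcal M$. Let $\iota=\log(2H|\mathcal M|T)$ and $T\ge2$. There is an algorithm that rolls in with the guide only during its first $O(H^2\sqrt{CA\iota T})$ episodes and has regret $O(H^2\sqrt{CA\iota T\log T})$.*

Appendix A gives explicit constants for Theorem 4.3 and all proofs. Remark A.7 shows that the hard instances can also be made to satisfy the regression-oracle assumption of Uchendu et al. (2023) for every policy.

## 5 Conclusion

On the problems constructed here, a value-based learner gains nothing from nearly exponentially many episodes of its own. Its accuracy is determined by the number of episodes in which it follows the guide, and JSRL uses those episodes optimally up to factors of $H$. With a finite model class, a short initial period of guidance suffices.

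## 6 Limitations

Our bounds leave a gap polynomial in $H$ and apply below a ceiling on $T$. Some ceiling is unavoidable, since importance weighting over whole trajectories gives $\sqrt T$ regret with a factor $A^{H/2}$.

The hard instances have several optimal policies, and we prove coverage for one of them. Assumption 4.2(a) does not include policies that combine several members of $\mathcal F$ at one step. We leave open the optimal regret when a single small class realizes the values of all policies.

Guided episodes measure behavior, so a learner that copies the guide is still charged for them. We do not bound the number of queries to a black-box guide. Finally, the algorithm of Theorem 4.5 enumerates $\mathcal M$ and is not computationally efficient.

## A Appendix

### A.1 Setup and Formal Lower Bound

Sections A.1–A.3 use the construction of Section 4.2, in either version, and the notation
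$$\Gamma=\frac{CA\log K}{96B(B+1)}=\frac{A\log K}{48\alpha},\qquad \eta=K^{-1/2},\qquad \kappa=2\,(15/16)^B .$$
Logarithms are natural unless marked otherwise. Condition (1) gives
$$16A\eta\le(15/16)^B,\qquad (B+1)\kappa T\le0.1,\qquad \log K\ge177.\tag{2}$$

**Theorem A.1.** *Under (1), all instances satisfy Assumptions 4.1 and 4.2, for a class $\mathcal F$ that does not depend on $(k,\psi)$ and has $|\mathcal F|\le K^2$. Moreover:*

1. *If $\Delta=\min\{1/4,(\Gamma/T)^{1/3}\}$, every learner has regret at least $\Delta T/4$ on some instance.*
2. *If $\Delta=\min\{1/4,\sqrt{\Gamma/m}\}$, every learner that plays at most $T-1$ episodes, at most $m$ of them guided, has expected suboptimality at least $\Delta/4$ on some instance.*

Theorem 4.3 follows because $2B(B+1)\le H^2$, while $B=\Theta(H/\log H)$ with hidden keys and $B=\Theta(\sqrt H)$ with visible keys. With visible keys, the policy $\pi^\star$ defined next depends only on $k$, which gives the list of $K$ policies.

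### A.2 The Instances Satisfy the Assumptions

Let $\pi^\star$ play $1$ at the first step and $z_k$ at test steps and the final step. At key steps it plays $v$ (hidden key) or $z_k$ (visible key). It collects the first reward and always succeeds. Hence it is optimal, and $V^\star=3/4+\Delta/2$.

**Lemma A.2.** *Assumption 4.1 holds.*

*Proof.* Under $\pi^\star$ the shield is always $1$. At each test, token $k$ survives and the other tokens are lost independently with probability $q/2$. Throughout block $i$, therefore, $x_k=1$ and the other coordinates of $x$ are independent $\mathrm{Ber}(p_i)$. Here the final step counts as block $B+1$. Note that $p_i\ge1-Bq/2\ge1/2$.

Fix a step $h$ in block $i$. Under the guide, consider the event that the agent enters the track at $h_i$ with $x_k=1$ and, if $i\le B$, that $b=1$ on arrival at step $h$. The shield evolves independently of $x$, and in both versions it equals $1$ with probability at least $1/B$. The event thus has probability at least
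$$\frac{\alpha}{B+1}\cdot\frac12\cdot\frac1B=\frac1C .$$
Conditionally on it, $s_h$ has law $d_h^{\pi^\star}$. The case $h=1$ is trivial. ∎

To define $\mathcal F$, consider sequences $\lambda=(\lambda_2,\dots,\lambda_H)$ with $\lambda_h=1$ at key steps, $\lambda_h\in\{1/2,3/4,1\}$ at test steps, and $\lambda_H\in\{0,1/A,\dots,1\}$. Put
$$\Lambda_h=\prod_{l=h}^H\lambda_l,\qquad \Lambda_{H+1}=1,\qquad c_i=\frac14+\frac\Delta2p_i\Lambda_{h_i}.$$
For $j\in[K]$ let
$$f_h^{j,\lambda}(s,a)=\begin{cases}\frac14+\frac\Delta2\Lambda_{h+1}\,g_j(s,a)&\text{on the track},\\ c_i&\text{at a waiting state labeled }i,\\ 0&\text{at the dead state},\\ \frac12+c_1&\text{if }h=1,\ a\ne0,\\ \frac{\alpha}{B+1}\sum_{i=1}^{B+1}c_i&\text{if }h=1,\ a=0.\end{cases}$$
The class $\mathcal F$ of all $f^{j,\lambda}$ has size at most $K3^B(A+1)\le K^2$.

**Lemma A.3.** *Assumption 4.2 holds.*

*Proof.* (a) Let $\pi_h(s)=\sigma_h(f_h(s,\cdot))$, where $f_h$ has index $j$, which may vary with $h$. On the track, this action depends only on the $j$-th coordinates of $x$, $y$ and $z$. We claim that there is a permitted constant $\lambda_h$ such that, on arrival at step $h$ with token vector $x$,
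$$\mathbb E\big[g_k(s_h,\pi_h(s_h))\mid s_{h-1},a_{h-1},x\big]=\lambda_hx_k.\tag{3}$$

At key steps, $\lambda_h=1$. At a test step, $y_k$ is a fair bit whatever the past, and $z$ is independent of $y$. If $j\ne k$, the action misses $z_k$ with probability $1/2$ given $(x,y,z_j)$, so $\lambda_h=3/4$. If $j=k$ and $x_k=y_k=1$, the action is a fixed function of $z_k$. It then misses with probability $0$, $1/2$ or $1$, so $\lambda_h\in\{1,3/4,1/2\}$. At the final step, the same reasoning gives $\lambda_H=1/A$ if $j\ne k$, and a multiple of $1/A$ if $j=k$.

By (3) and the update $x_k'=g_k(s,a)$, the function $f^{k,\lambda}$ satisfies the Bellman equations of $\pi$ on the track. It also satisfies them off the track, because $\mathbb Ex_k=p_i$ on entry at $h_i$. Hence $Q^\pi=f^{k,\lambda}$.

(b) At every track state, $\max_ag_j(s,a)=x_j$. For $h<H$, substituting this into the definition gives $\mathcal T_hf_{h+1}^{j,\lambda}=f_h^{j,\lambda'}$, where $\lambda'$ is $\lambda$ with $\lambda_{h+1}$ replaced by $1$. Finally, $\mathcal T_H0=f_H^{k,\lambda}$. ∎

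### A.3 Proof of Theorem A.1

We first show that one action cannot match the cues of too many tokens.

**Lemma A.4.** *Let $w_1,\dots,w_K\in[0,\eta]$ have sum $W$, and let $z_1,\dots,z_K$ be independent and uniform on $M$ symbols. Then*
$$\mathbb E\max_a\sum_jw_j\mathbb 1\{z_j=a\}\le\frac{3W}{2M}+\frac{M\eta}2 .$$

*Proof.* The sums $X_a=\sum_jw_j\mathbb 1\{z_j=a\}$ have mean $W/M$, and $\sum_a\mathrm{Var}X_a\le\sum_jw_j^2\le\eta W$. So $\mathbb E\max_aX_a\le W/M+\sqrt{\eta W}$. Now use $\sqrt{\eta W}\le W/(2M)+M\eta/2$. ∎

**Proposition A.5.** *Suppose a learner plays $T$ episodes, at most $\Gamma/\Delta^2$ of them guided. On some instance, with probability at least $1/2$, no unguided episode succeeds.*

*Proof.* Draw $k$ and $\psi$ independently and uniformly. It suffices to prove the claim on average.

*Step 1: removing the labels.* At most $TH$ labels are generated. Their indices $\ell$ are distinct except with probability $(TH)^2/(2N)=0.01$. Reveal $\psi$ only as it is used. While the indices are distinct, each new label is uniform among the unused labels, whatever $(b,v)$ is. At a cost of $0.01$ in total variation, we may therefore replace the labels by a random sequence that is independent of the rest of the environment. We treat this sequence as part of the learner's internal randomness.

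*Step 2: making the tokens symmetric.* Now nothing observed during the key steps of a block depends on its bits $b$ and $v$. Condition on $k$ and on the observed history through the last key action of the block.

With hidden keys, the $L$ bits $v$ are still independent and fair, so $b\sim\mathrm{Ber}(2^{-L})=\mathrm{Ber}(1/B)$. With visible keys, call the block a *breach* if $\bar a=z_k$ at all $L$ key steps. If the block is not a breach, then $b$ is the unobserved draw made at the last mismatch, so again $b\sim\mathrm{Ber}(1/B)$. By convention there are no breaches with hidden keys.

When $b\sim\mathrm{Ber}(1/B)$, a storm has probability $(B-1)/(2B)$, and
$$\Pr(y_k=1\mid\text{no storm})=\frac{1/(2B)}{(B+1)/(2B)}=q.$$
So $y$ has the law
$$\nu=\frac{B-1}{2B}\,\delta_{\mathbf 1}+\frac{B+1}{2B}\,\mathrm{Ber}(q)^{\otimes K},$$
which does not depend on $k$.

Let $\mathbb P$ be the joint law of $k$ and the history when every $y$ is instead drawn afresh from $\nu$. It agrees with the process of Step 1 up to the first breach. It remains to bound the $\mathbb P$-probability that a breach or an unguided success occurs.

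*Step 3: weights.* Let $\mathbb P_0$ be the law of the history when, in addition, every $Y$ is a fair bit. This law does not involve $k$. Let $R_t(j)$ be the likelihood ratio of $\mathbb P(\cdot\mid k=j)$ to $\mathbb P_0$ on the first $t$ episodes. It changes only when a final reward is observed, by the factor $1+2\Delta g_j(s_H,a_H)(2Y-1)$. Define
$$\tau_j=\min\{t:R_t(j)>\sqrt K\},\qquad\tau=\tau_k .$$

Fix an episode $t$. Put $w_j=R_{t-1}(j)\mathbb 1\{\tau_j\ge t\}/K$ and $W=\sum_jw_j$. Then $w_j\le\eta$ and $\mathbb E_0W\le1$. For events $E(j)$ determined by the history through the last action of episode $t$,
$$\mathbb P(E(k),\ \tau\ge t)=\mathbb E_0\sum_jw_j\mathbb 1\{E(j)\}.\tag{4}$$
We apply (4) to three events, using Lemma A.4 conditionally on the past at each step, together with (2).

*Breaches.* In a visible-key block, let $U$ be the total weight of the indices whose cues have been matched at all key steps so far. Lemma A.4 with $M=2$ gives $\mathbb E_0U'\le\frac34\mathbb E_0U+\eta$ for its next value $U'$. After $B$ steps, the expected weight is at most $(3/4)^B+4\eta\le\kappa$. Summing over blocks,
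$$\mathbb P(\text{breach in episode }t,\ \tau\ge t)\le B\kappa.\tag{5}$$

*Unguided successes.* An unguided episode passes through all $B$ tests. Let $U=\sum_jw_jx_j$, which never increases. Each test has $y=\mathbf 1$ with probability at least $1/4$, and in that case Lemma A.4 applies with $M=2$. So $\mathbb E_0U'\le\frac{15}{16}\mathbb E_0U+\eta$ at each test, and
$$\mathbb P(\text{episode }t\text{ is unguided and succeeds},\ \tau\ge t)\le(15/16)^B+16\eta\le\kappa.\tag{6}$$

*Guided successes.* Let $G_t$ indicate that episode $t$ is guided. Such an episode reaches the track with probability $\alpha$, and success requires $a_H=z_k$. By (4), $\mathbb E_0[G_tW]\le\mathbb P(G_t=1)$. Lemma A.4 with $M=A$ now gives
$$\mathbb P(\text{episode }t\text{ is guided and succeeds},\ \tau\ge t)\le\frac{3\alpha}{2A}\,\mathbb P(G_t=1)+\kappa.\tag{7}$$

*Step 4: the likelihood ratio stays small.* Sum (6) and (7) over $t$ and use $\sum_tG_t\le\Gamma/\Delta^2$. This gives
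$$\sum_{t=1}^T\mathbb P(\text{episode }t\text{ succeeds},\ \tau\ge t)\le\frac{\log K}{32\Delta^2}+2\kappa T.\tag{8}$$

Only successful episodes change $\log R_t(k)$. Each adds $\mathrm{KL}(\mathrm{Ber}(\frac12+\Delta)\,\|\,\mathrm{Ber}(\frac12))\le4\Delta^2$ in conditional expectation. For $R=R_{\tau\wedge T}(k)$, (8) therefore yields $\mathbb E\log R\le\frac18\log K+1$. We also have $\mathbb E[1/R]=1$ and $(\log R)_+\le\log R+1/R$. Since $\log R>\frac12\log K$ when $\tau\le T$, Markov's inequality gives
$$\mathbb P(\tau\le T)\le\frac14+\frac4{\log K}\le0.28 .$$

Combining this with Step 1, (5) and (6), the probability of an unguided success is at most $0.01+0.28+(B+1)\kappa T\le0.39$. ∎

**Corollary A.6.** *For any learner that plays $T$ episodes, there is an instance on which, with probability at least $1/2$, either more than $\Gamma/\Delta^2$ episodes are guided or no unguided episode succeeds.*

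*Proof.* Modify the learner to replace the first action $0$ by $1$ once $\lfloor\Gamma/\Delta^2\rfloor$ guided episodes have been played. The two learners coincide unless the original exceeds this budget. Apply Proposition A.5 to the modified learner. ∎

*Proof of Theorem A.1.* The assumptions hold by Lemmas A.2 and A.3. Define the loss of an episode as $V^\star$ minus its total reward, with $Y$ replaced by its conditional mean. The loss is nonnegative, and the expected sum of the losses is the regret. A guided episode loses at least $1/2$. An unguided episode that fails loses $\Delta/2$.

For part 1, the choice of $\Delta$ gives $\Gamma/\Delta^2\ge\Delta T$. On the event in Corollary A.6, the total loss is therefore at least $\Delta T/2$. So the regret is at least $\Delta T/4$.

For part 2, we have $m\le\Gamma/\Delta^2$. Run the output policy for one more episode. Apply Proposition A.5 to the learner that, in this extra episode, replaces the first action $0$ by $1$. It follows that with probability at least $1/2$, the unmodified extra episode is guided or fails. Its expected loss, which equals the expected suboptimality of the output, is at least $\Delta/4$. ∎

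**Remark A.7 (A regression oracle for every policy).** For general function approximation, Uchendu et al. (2023) assume that $Q^\pi$ can be estimated from $n$ trajectories of $\pi$, for *every* policy $\pi$. A small change to our instances ensures this, with expected squared error at most $(\log K)/n$ under $d_h^\pi$. After a success, let the terminal observation $s_{H+1}$ disclose $(k,\psi)$ with probability $\Delta^2/\log K$. Otherwise it is blank.

By (8), disclosures add at most $0.04$ to the bound of $0.39$ in Proposition A.5, so Theorem A.1 still holds. Next,
$$Q_h^\pi(s,a)=Q_h^0(s,a)+\tfrac\Delta2\Pr\nolimits^\pi(\text{success}\mid s,a),$$
where $Q^0$ is the known, policy-independent $Q$-function for $\Delta=0$. The oracle returns the exact $Q^\pi$ if it sees a disclosure, and $Q^0$ otherwise. If $\pi$ succeeds with probability $p$, the expected squared error is at most $\frac14\Delta^2p\,e^{-np\Delta^2/\log K}\le(\log K)/n$.

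### A.4 Proof of Proposition 4.4

The argument follows Bagnell et al. (2003) and Uchendu et al. (2023). For $h=H,\dots,1$, play $n$ episodes that follow the guide before step $h$, act uniformly at step $h$, and follow $\hat\pi_{h+1:H}$ afterwards. Fit $\hat f_h\in\mathcal F_h$ to the returns from step $h$ by least squares. Let $\hat\pi_h$ be greedy for $\hat f_h$, breaking ties by the smallest action.

By Assumption 4.2(a), $Q_h^{\hat\pi}\in\mathcal F_h$. The standard bound for well-specified least squares over a finite class, with bounded responses, gives
$$\mathbb E\,\|\hat f_h-Q_h^{\hat\pi}\|^2_{L^2(\mu_h\times\mathrm{Unif})}=O\big(\log(2|\mathcal F|)/n\big).$$
By the performance difference lemma (Kakade & Langford, 2002), greediness, Cauchy–Schwarz and coverage,
$$V^\star-V^{\hat\pi}\le2\sum_h\mathbb E_{s\sim d_h^{\pi^\star}}\max_a|\hat f_h-Q_h^{\hat\pi}|(s,a)\le2\sqrt{CA}\sum_h\|\hat f_h-Q_h^{\hat\pi}\|_{L^2(\mu_h\times\mathrm{Unif})}.$$
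Taking $n=\lfloor m/H\rfloor$ proves the first claim. Committing to $\hat\pi$ gives regret at most $Hn+O\big(TH\sqrt{CA\log(2|\mathcal F|)/n}\big)$. Take $n=\lceil(CA\log(2|\mathcal F|))^{1/3}T^{2/3}\rceil$. If $Hn>T$, the claimed bound is trivial. ∎

### A.5 Proof of Theorem 4.5

We combine optimistic maximum likelihood (Liu et al., 2022) with the potential argument of Xie et al. (2023). The additional step is (10) below: a short guided phase certifies that the optimal policies of all surviving models are almost covered in the true MDP.

Write $\mathrm{Hel}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2\le2$. We repeatedly use the pointwise inequality $p\le2p'+2(\sqrt p-\sqrt{p'})^2$. Let $\epsilon_h^M(s,a)$ be the Hellinger distance between the laws of $(r_h,s_{h+1})$ given $(s,a)$ in $M$ and in the true model $M^\star$. Superscripts $M$ denote quantities computed in $M$.

Set $n=\lceil H\sqrt{CA\iota T}\rceil$. The claim is trivial if $T<16CA$ or $Hn\ge T$, so assume neither holds. Then $n\ge4CA$.

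**Algorithm.** Discard the models that violate Assumption 4.1, and fix a covered optimal policy $\pi_M$ for each remaining $M$. In phase one, for each $h$, play $n$ episodes that follow the guide before step $h$ and act uniformly at step $h$. For each $h$, keep two log-likelihoods:

- that of the $n$ states $s_h$ from these episodes, under $\mu_h^M$;
- that of $(r_h,s_{h+1})$ given $(s_h,a_h)$, over these episodes and all phase-two episodes so far.

A model is *plausible* if each of its $2H$ log-likelihoods is within $2\iota$ of the maximum. In episode $t$ of phase two, choose the plausible model $M_t$ with the largest optimal value and play $\pi_t=\pi_{M_t}$.

**Confidence.** Fix $M$ and one log-likelihood $\mathcal L$. Let $Z$ be the sum, over its observations, of the conditionally expected squared Hellinger distances between $M$ and $M^\star$. Since $\sum\sqrt{pp'}=1-\frac12\mathrm{Hel}^2(p,p')$, the process $\exp\big(\frac12(\mathcal L(M)-\mathcal L(M^\star)+Z)\big)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/T$ we always have $\mathcal L(M)-\mathcal L(M^\star)+Z\le2\iota$.

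On this event $M^\star$ is always plausible, and every $M$ that is plausible at time $t$ satisfies
$$\mathrm{Hel}^2(\mu_h^M,\mu_h)\le\frac{4\iota}n,\qquad n\,\mathbb E_{\mu_h\times\mathrm{Unif}}(\epsilon_h^M)^2+\sum_{i<t}\mathbb E_{d_h^{\pi_i}}(\epsilon_h^M)^2\le4\iota.\tag{9}$$

**Plausible policies are almost covered.** Let $M$ be plausible and $\pi=\pi_M$. Coverage within $M$ and (9) give, for every step $l$,
$$\mathbb E_{d_l^{M,\pi}}(\epsilon_l^M)^2\le CA\,\mathbb E_{\mu_l^M\times\mathrm{Unif}}(\epsilon_l^M)^2\le CA\Big(\frac{8\iota}n+\frac{16\iota}n\Big).$$
Interpolate between $M$ and $M^\star$ by using $M$ for an initial segment of the steps and $M^\star$ afterwards. The triangle inequality and data processing give
$$\mathrm{Hel}(d_h^\pi,d_h^{M,\pi})\le\sum_{l<h}\big(\mathbb E_{d_l^{M,\pi}}(\epsilon_l^M)^2\big)^{1/2}\le H\sqrt{24CA\iota/n}.$$
Two uses of the pointwise inequality, with $d_h^{M,\pi}\le C\mu_h^M$ between them, yield
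$$\sum_s\big(d_h^\pi(s)-4C\mu_h(s)\big)_+\le2\,\mathrm{Hel}^2(d_h^\pi,d_h^{M,\pi})+4C\,\mathrm{Hel}^2(\mu_h^M,\mu_h)\le\xi:=\frac{64H^2CA\iota}n.\tag{10}$$

**Regret.** Total variation is at most $\mathrm{Hel}$. Optimism and the simulation lemma therefore give
$$V^\star-V^{\pi_t}\le2\sum_h\mathbb E_{d_h^{\pi_t}}\epsilon_h^{M_t}.$$
Fix $h$ and write $\epsilon_t=\epsilon_h^{M_t}$. Define the measures
$$\rho(s,a)=4C\mu_h(s),\qquad \bar d_t(s,a)=\min\{d_h^{\pi_t}(s),4C\mu_h(s)\}\,\pi_t(a\mid s),\qquad S_t=\rho+\sum_{i<t}\bar d_i .$$
By (10), $\mathbb E_{d_h^{\pi_t}}\epsilon_t\le\langle\bar d_t,\epsilon_t\rangle+\sqrt2\,\xi$. By (9) and $n\ge4CA$, $\langle S_t,\epsilon_t^2\rangle\le4\iota$.

Since $\bar d_t\le\rho$ and $u\le2\log(1+u)$ on $[0,1]$, we have $\sum_t\bar d_t/S_t\le2\log(1+T)$ wherever $\rho>0$. The measure $\rho$ has mass $4CA$, so Cauchy–Schwarz gives
$$\sum_t\langle\bar d_t,\epsilon_t\rangle\le\Big(\sum_t\sum_{s,a}\frac{\bar d_t^2}{S_t}\Big)^{1/2}\Big(\sum_t\langle S_t,\epsilon_t^2\rangle\Big)^{1/2}\le\sqrt{32\,CA\iota T\log(1+T)} .$$
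Adding phase one and the failure event, the regret is at most
$$Hn+1+2H\Big(\sqrt2\,\xi T+\sqrt{32\,CA\iota T\log(1+T)}\Big)=O\big(H^2\sqrt{CA\iota T\log T}\big).\qquad∎$$
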